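# Fine-grained Last-iterate Analysis of Vector-valued Learning: One Output Already Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of stochastic gradient descent (SGD) for regularized vector-valued learning contain a factor $\log T$, which comes from returning the last of $T$ iterates. The standard example forcing this factor has as many outputs as iterations, and its Lipschitz constant in the infinity norm is unbounded. We ask whether the factor is a price of the output dimension in disguise, and we show that it is not. For the ordinary binary support vector machine with regularization parameter $\sigma=T^{-a}$, $a\in(0,1]$, we construct $O(\log T)$ examples in dimension $O(\log T)$ on which the last iterate has error $\Omega(\log T/(\sigma T))$ with high probability. This matches the upper bound for arbitrary strongly convex objectives. The result holds for sampling with replacement, random reshuffling and cyclic passes, and for every $\sigma>0$ if the margins may depend on the example. It follows that in the worst case the last iterate needs $\Theta(\log n)$ passes over $n$ examples to reach the fast rate of regularized risk minimization. We apply our results to multi-class and multi-label classification.

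## Introduction

Multi-class classification (MCC) and multi-label classification (MLC) are commonly solved by fitting $c$ linear scores together, with a convex loss and a Frobenius regularizer of strength $\sigma$. On large datasets the fit is computed by SGD, and one usually keeps the last iterate. For $c=1$ and the hinge loss, this is the Pegasos algorithm for the support vector machine (SVM) (Shalev-Shwartz et al. 2011).

Wu et al. (2021) analyzed this procedure for losses that are Lipschitz continuous with respect to (w.r.t.) the infinity norm. After $T$ steps on $n$ examples, they bound the excess regularized risk by $\widetilde O(1/(\sigma\min\{n,T\}))$, and they recommend stopping after a constant number of passes. One of the hidden factors is a $\log T$ taken from the general theory of non-smooth SGD. It disappears if the iterates are suitably averaged.

In the general theory this factor is necessary (Harvey et al. 2019), but the hard instance says little about vector-valued learning. Read as a learning problem with one feature, it has $c=T$ outputs. Its version with fewer outputs loses a factor $\log c$ (Liu and Lu 2021). In both cases the Lipschitz constant w.r.t. the infinity norm is as large as the factor that is lost. These facts suggest a question:

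> *For losses that are Lipschitz continuous w.r.t. the infinity norm, does the last iterate pay $\log T$, or only a function of the output dimension $c$?*

The second alternative would make the last iterate of Pegasos optimal. We prove the first. Our contributions are the following.

1. With one output and a 1-Lipschitz loss, the last iterate can have error $\Omega(\log T/(\sigma T))$, for any $\sigma>0$. The worst-case rate is therefore the same for all output dimensions.

2. The same bound holds for Pegasos on the standard binary SVM when $\sigma$ is polynomially small in $T$. To our knowledge, this is the first such bound for the SVM. It uses $O(\log T)$ separable examples and covers the three usual sampling orders.

3. The bound carries over to the excess regularized risk. In the worst case, $\Theta(\log n)$ passes are necessary and sufficient for the last iterate to reach the rate $1/(\sigma n)$.

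4. For the ranking loss in MLC, the bound holds for every number of labels, with a constant that does not depend on this number.

## Related Work

We first discuss upper bounds. For strongly convex objectives, suffix averaging attains the rate $1/(\sigma T)$ (Rakhlin, Shamir, and Sridharan 2012). Shamir (2012) asked whether averaging is needed. Shamir and Zhang (2013) proved the rate $\log T/(\sigma T)$ for the last iterate, with the SVM as their motivating example. Harvey et al. (2019) gave a high-probability version, which is the one used by Wu et al. (2021). Step sizes that depend on the horizon remove the logarithm (Jain, Nagaraj, and Netrapalli 2019). With constant step sizes it can also be removed in every fixed dimension, including for the hinge loss (arXiv:2612.11644).

The closest lower bounds are those of Harvey et al. (2019) and Liu and Lu (2021), whose objectives are maxima of many linear functions plus a quadratic. More recently, $\log t/t$ was shown to be the best dimension-free anytime rate for strongly convex objectives (arXiv:2612.41420). Without strong convexity, Beretta et al. (2026) determined the dimension dependence of the deterministic method with a constant step size, answering a question of Koren and Segal (2020). Beretta, Cesari, and Colomboni (2026) obtained a logarithmic loss on the real line for step sizes proportional to $1/\sqrt t$. These lower bounds concern general convex objectives. In our setting the loss is prescribed, the noise comes from sampling examples, and only the data can be chosen.

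We borrow three ideas. Gaining a constant on each time scale before the horizon, in coordinates that have no time to recover, is the principle of Harvey et al. (2019). Pegasos can be rewritten as a perceptron with a growing threshold (Shalev-Shwartz et al. 2011; Panagiotakopoulos and Tsampouka 2013). One step of our proof uses the norm estimate from the perceptron convergence theorem (Novikoff 1962).

## Problem Formulation and Results

### Problem formulation

Let $\rho$ be a distribution of examples $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|_2\le1$. A model $\mathbf w\in\mathbb R^{d\times c}$ predicts $\mathbf w^\top x\in\mathbb R^c$ and suffers the loss $\ell(\mathbf w;z)=\psi(\mathbf w^\top x,y)$. For a dataset $S=\{z_1,\dots,z_n\}$, define

$$F_S(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w;z_i)+\frac\sigma2\|\mathbf w\|_F^2,\qquad F(\mathbf w)=\mathbb E_{z\sim\rho}[\ell(\mathbf w;z)]+\frac\sigma2\|\mathbf w\|_F^2 .$$

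Let $\mathbf w^*$ minimize $F$. We write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$.

**Assumption 1.** For every $y$, the function $\psi(\cdot,y)$ is convex and 1-Lipschitz continuous w.r.t. $\|\cdot\|_\infty$.

SGD starts from $\mathbf w_1=0$ and performs the updates

$$\mathbf w_{t+1}=\mathbf w_t-\frac1{\sigma t}\big(\ell'(\mathbf w_t;z_{i_t})+\sigma\mathbf w_t\big),\qquad t\in[T].\tag{1}$$

We consider three *sampling orders* for the indices $i_t$:

- independent uniform draws (with replacement);
- a fresh uniform permutation in each pass (random reshuffling);
- an arbitrary fixed permutation repeated in each pass (cyclic).

At the kink of a hinge, either one-sided derivative may be used. An *$m$-tail average* is any convex combination of the iterates $\mathbf w_{t+1}$ with $T-m\le t\le T$. The last iterate is an $m$-tail average for every $m\geq0$.

Under Assumption 1 the stochastic subgradients in (1) have norm at most 2 (Wu et al. 2021). For sampling with replacement, Theorems 1 and 3 of Shamir and Zhang (2013) then show that the uniform average $\bar{\mathbf w}$ of the last $m$ iterates satisfies

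$$\mathbb E[F_S(\bar{\mathbf w})]-\min F_S=O\Big(\frac{\log(T/m)}{\sigma T}\Big),\qquad 1\le m\le T/2.\tag{2}$$

### Main Results

Below, $\gamma>0$ and $K_0$ are absolute constants, and $K\ge K_0$ is an integer. Our first result concerns the hinge loss with an example-dependent margin, which satisfies Assumption 1. The proof is in Section A.1.

**Theorem 1 (One output).** *Let $c=1$ and $\psi(h,y)=(y-h)_+$ with $y\in\mathbb R$. Let $\sigma>0$ and $T\ge512^K$. There is a dataset $S$ of at most $64K$ examples in the unit ball of $\mathbb R^{4K}$ with the following property. For each of the three sampling orders, with probability at least $1-1/T$, every $4^{-K}T$-tail average $\bar{\mathbf w}$ satisfies*

$$F_S(\bar{\mathbf w})-\min F_S\ge\frac{\gamma K}{\sigma T}.\tag{3}$$

**Remark 1.** Take $K=\lfloor\log_{512}T\rfloor$. A loss may ignore all outputs but one, so (2) and (3) answer our question. For every $c\ge1$ and $\sigma>0$, the worst-case expected error of the last iterate under Assumption 1 is $\Theta(\log T/(\sigma T))$. Smaller values of $K$ show that (2) is tight whenever $T/m$ exceeds a constant. They also give the lower bound $\Omega(\min\{d,n,\log T\}/(\sigma T))$ with at most $n$ examples in dimension $d$, once this minimum exceeds a constant.

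Our second result fixes the margin at 1. The proof is in Section A.2.

**Theorem 2 (Binary SVM).** *Let $c=1$ and $\psi(h,y)=(1-yh)_+$ with $y\in\{\pm1\}$. Let $T\ge3$ and*

$$\frac1T\le\sigma\le\frac1{512^K\log T}.$$

*Then the conclusion of Theorem 1 holds for a linearly separable dataset of at most $64K$ examples in the unit ball of $\mathbb R^{4K+1}$. In particular, if $\sigma=T^{-a}$ with $a\in(0,1]$ fixed and $T$ is large, the last iterate has error $\Omega(a\log T/(\sigma T))$ with probability at least $1-1/T$.*

*Table 1: Lower bounds for the last iterate with step sizes $1/(\sigma t)$, in units of $1/(\sigma T)$.*

| Bound | Loss | Outputs | Parameters | $\ell_\infty$-Lipschitz constant | Reference |
|---|---|---|---|---|---|
| $\log T$ | maximum of linear functions | $T$ | $T$ | $\Theta(\log T)$ | Harvey et al. (2019) |
| $\log c$ | maximum of linear functions | $c$ | $c$ | $\Theta(\log c)$ | Liu and Lu (2021) |
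| $\log T$ | hinge | $1$ | $O(\log T)$ | $1$ | This work |

**Remark 2.** The dataset consists of three kinds of components.

- A *timer* is an example that causes one update near the start and one near a prescribed time.
- A *pump* is a pair of almost opposite examples that keep pushing each other across the margin. Each round trip leaves a small net displacement. A very weak coupling to the timers switches a pump on or off.
- A *store* is a coordinate on which one example incurs a loss while exerting only a weak restoring force.

The $l$-th store is filled when about $4^{-l}T$ steps remain, so it has no time to drain. To make it worth $\Omega(1/(\sigma T))$, we let a constant fraction of all examples pump into it. The same pumps must therefore serve all stores. Orthogonal on/off patterns let them fill one store at a time. We couple each store to the difference of two consecutive patterns, so that the total effect of the filled stores on a pump telescopes and stays bounded.

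We next turn to generalization. The following two results are proved in Section A.3.

**Theorem 3 (Regularized risk).** *In the setting of Theorem 1 or Theorem 2, there is a distribution $\rho$ with the following property. Let $n\ge512^K$, draw $S\sim\rho^n$, and run SGD on $S$ with replacement. With probability at least $1-1/T-1/n$, every $4^{-K}T$-tail average satisfies*

$$F(\bar{\mathbf w})-F(\mathbf w^*)\ge\frac{\gamma K}{\sigma T}.$$

**Corollary 4 (Number of passes).** *Consider the binary SVM with $\sigma=n^{-a}$, where $a\in(0,1]$ is fixed. Run SGD with replacement for $T=kn$ steps, where $k=k(n)\in[n]$. Then*

$$\sup_\rho\ \mathbb E\big[F(\mathbf w_{T+1})-F(\mathbf w^*)\big]=O\Big(\frac1{\sigma n}\Big)\quad\text{if and only if}\quad k=\Omega(\log n).$$

*The supremum is over distributions in all dimensions.*

**Remark 3.** Stopping after a constant number of passes can thus lose a factor $\log n$ against exact regularized risk minimization. This is consistent with Wu et al. (2021), whose bounds suppress logarithms. Our statements are worst-case and asymptotic. The data depend on $T$ and $\sigma$, and we have not optimized the constants, which are far from practical.

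## Applications

We now transfer the lower bound to standard vector-valued losses. We write $\mathbf w^{(j)}$ for the $j$-th column of $\mathbf w$. Given a partition of $[c]$ into nonempty sets $J_+$ and $J_-$, consider

$$\ell(\mathbf w;x)=\frac1{|J_+||J_-|}\sum_{j\in J_+}\sum_{j'\in J_-}\big(1-\langle\mathbf w^{(j)}-\mathbf w^{(j')},x\rangle\big)_+,\tag{4}$$

with the same convention at the kink for all terms. The following reduction is proved in Section A.4.

**Proposition 5.** *Let $\sigma'=\sigma|J_+||J_-|/c$. There is a linear map $\Phi:\mathbb R^d\to\mathbb R^{d\times c}$ that sends the SGD iterates of the binary SVM with labels $+1$ and parameter $\sigma'$ to the SGD iterates for the loss (4) with parameter $\sigma$. It preserves the loss of every example and the value of the regularizer.*

The datasets in Theorems 2 and 3 can be taken to have all labels $+1$, so their lower bounds pass to (4). In the examples, $\sigma=T^{-a}$ with $a\in(0,1)$ fixed.

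### Multi-class classification

**Example 1 (Multi-class SVM).** For $J_+=\{1\}$, (4) is the loss of Weston and Watkins (1999) on class 1, normalized by $c-1$. For $c=2$ it is also the loss of Crammer and Singer (2001). Here $\sigma/2\le\sigma'<\sigma$. The worst-case error of the last iterate is therefore $\Theta(\log T/(\sigma T))$, for every $c\ge2$ in the first model and already for two classes in the second.

### Multi-label classification

**Example 2 (Ranking loss).** If $J_+$ and $J_-$ are the relevant and irrelevant labels, (4) is the hinge ranking loss. Taking one relevant label gives the worst-case error $\Theta(\log T/(\sigma T))$ for every $c\ge2$, with constants independent of $c$. By Theorem 3, the excess regularized risk after one pass can be $\Omega(\log n/(\sigma n))$.

## Conclusion

The logarithm paid by the last iterate in vector-valued learning is present with a single output, a 1-Lipschitz loss and logarithmically many examples. For polynomially small $\sigma$, the binary SVM is as hard for the last iterate as an arbitrary strongly convex objective, up to constants.

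Our results leave one range open. With the margin fixed at 1 we obtain a factor of order $\log(1/(\sigma\log T))$, so the standard SVM with constant $\sigma$ is not settled. It would also be interesting to know how the factor depends on the mini-batch size.

## A Proofs

Rounding $K$ down to a power of two weakens the hypotheses, enlarges the set of tail averages, and changes (3) by at most a factor 2. We therefore assume that $K$ is a sufficiently large power of two and that $T\ge512^K$. The notation $O(\cdot)$ hides absolute constants, and $x=x'\pm e$ means $|x-x'|\le e$. Set

$$p=\frac1{64K},\qquad\varepsilon=4^{-K},\qquad\delta=\varepsilon^2,\qquad E=\delta T,\qquad W=100K^2E.$$

We have $\delta^2T\ge T^{1/9}$. We repeatedly use that any fixed power of $K$ times $\varepsilon$ is small.

### A.1 Proof of Theorem 1

**Phases and patterns.** For $0\le k\le K+1$, let $m_k=4^{-k}T$ and $t_k=T-m_k$. Put $t_{K+2}=T$. Phase $k$ is the real interval $P_k=(t_k,t_{k+1}]$.

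Stack a Hadamard matrix of order $K$ on its negative. This gives $\xi\in\{\pm1\}^{2K\times K}$ with orthogonal columns that each sum to zero. Put $\pi_{jk}=(1+\xi_{jk})/2$ for $k\in[K]$, and $\pi_{j0}=\pi_{j,K+1}=0$. Pump $j$ will run in phase $k$ when $\pi_{jk}=1$. Note that

$$\sum_{j=1}^{2K}\pi_{jk}\xi_{jl}=K\,\mathbb I[k=l].\tag{A.1}$$

**Types.** Take an orthonormal basis of $\mathbb R^{4K}$ consisting of $\mathbf e_k$ for $k\in[K+1]$, $\mathbf f_j$ for $j\in[2K]$, and $\mathbf g_l$ for $l\in[K-1]$. Define

$$\mathbf q_j=\sum_{k=1}^{K+1}(\pi_{jk}-\pi_{j,k-1})\mathbf e_k,\qquad\mathbf d_j=\sum_{l=1}^{K-1}\frac{\xi_{jl}-\xi_{j,l+1}}{\sqrt{m_l}}\,\mathbf g_l .$$

Let $\mathcal I$ be the following set of $6K$ types. Each type $i$ has a vector $\mathbf a_i$ and a number $b_i$.

| Role | Type $i$ | $\mathbf a_i$ | $b_i$ |
|---|---|---|---|
| pump | $A_j$ | $\mathbf f_j-\delta\mathbf q_j$ | $-\delta/2$ |
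| pump | $B_j$ | $-\mathbf f_j+\delta\mathbf q_j+\mathbf d_j$ | $-1/2$ |
| timer | $C_k$ | $\mathbf e_k$ | $T/t_k$ |
| store | $D_l$ | $-K\mathbf g_l/(8\sqrt{m_l})$ | $0$ |

There is also a filler type $*$ with $\mathbf a_*=0$ and $b_*=0$. We have

$$\|\mathbf d_j\|_2,\ \|\mathbf a_{D_l}\|_2\le\frac K{\sqrt{\varepsilon T}},\qquad\|\mathbf a_i\|_2^2\le2,\qquad-\frac12\le b_i\le\frac43.\tag{A.2}$$

Our datasets contain one example of each type in $\mathcal I$ and $58K$ fillers. Each type in $\mathcal I$ thus has frequency $p$.

**Regular sequences.** For a set $I\subseteq[T]$ of consecutive steps, delete from the draws in $I$ all types other than $A_j$ and $B_j$. Let $Q_j(I)$ count the occurrences of $A_j$ immediately followed by $B_j$ in what remains. A sequence of $T$ draws is *regular* if, for some $\lambda\in[p/2,p]$, the following hold for every such $I$.

- **(R1)** Each $i\in\mathcal I$ is drawn $p|I|\pm E$ times in $I$.
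- **(R2)** $Q_j(I)=\lambda|I|\pm E$ for each $j$.
- **(R3)** If $|I|\ge128\log T$, at least three quarters of the draws in $I$ are fillers.

**Lemma A.1.** *Under each of the three sampling orders, the draws are regular with probability at least $1-1/T$. The same holds for i.i.d. draws in which each $i\in\mathcal I$ has probability $\hat p_i=p\pm\delta/8$.*

*Proof.* We use the following form of McDiarmid's (1989) inequality. Consider a function of at most $T$ independent variables that changes by at most 2 when one variable changes. It deviates from its mean by more than $E/2$ with probability at most $2e^{-E^2/(8T)}\le2e^{-T^{1/9}/8}$.

Consider i.i.d. draws, which include sampling with replacement. The counts in (R1) and (R2) are functions of this kind. The means in (R1) are $p|I|\pm E/8$. With $\alpha=\hat p_{A_j}$ and $\beta=\hat p_{B_j}$,

$$\mathbb E\,Q_j(I)=\frac{\alpha\beta}{\alpha+\beta}\sum_{s=0}^{|I|-1}\big(1-(1-\alpha-\beta)^s\big)=\frac p2|I|\pm\Big(\frac E8+1\Big).$$

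We take $\lambda=p/2$. A filler has probability at least $7/8$. By Hoeffding's inequality, (R3) fails for a given $I$ with probability at most $e^{-|I|/32}\le T^{-4}$. The total failure probability is at most $16KT^2e^{-T^{1/9}/8}+T^{-2}\le1/T$.

Under the other two orders, each $i\in\mathcal I$ is drawn $p|I|\pm2$ times in $I$. This gives (R1). It also gives (R3), because $3|I|/32+12K\le|I|/4$ when $|I|\ge128\log T\geq128K$. In the cyclic order, $A_j$ and $B_j$ alternate, so (R2) holds with $\lambda=p$.

Under reshuffling, each pass contributes $A_jB_j$ or $B_jA_j$, independently and with equal probability. The expected count is $1/2$ within a pass and $1/4$ at the boundary between two passes. Hence $\mathbb E\,Q_j(I)=\frac34p|I|+O(1)$. McDiarmid's inequality over the passes and the same union bound give (R2) with $\lambda=3p/4$. ∎

**Runs.** A *run* starts at $\mathbf V_0=0$. At each step the drawn type $i$ either *fires*, which adds $\mathbf a_i$ to $\mathbf V$, or leaves $\mathbf V$ unchanged. Define

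$$M_i(t)=\langle\mathbf V_t,\mathbf a_i\rangle-b_it/T .$$

We call $i\in\mathcal I$ *enabled* at time $t$ if $M_i(t)<-\delta^2$, and *blocked* if $M_i(t)>\delta^2$. A run must obey one rule. The type drawn at step $t+1$ fires if it is enabled at time $t$, and does not fire if it is blocked at time $t$. In all other cases it may do either.

Let $\mathbf v_t$ be the projection of $\mathbf V_t$ onto the span of the $\mathbf g_l$. The level of store $l$ and the feedback on pump $j$ are

$$s_l(t)=\frac{\langle\mathbf v_t,\mathbf g_l\rangle}{\sqrt{m_l}},\qquad\theta_j(t)=\langle\mathbf v_t,\mathbf d_j\rangle=\sum_{l=1}^{K-1}s_l(t)(\xi_{jl}-\xi_{j,l+1}).$$

The next lemma is the core of the argument.

**Lemma A.2.** *In every run with regular draws, $|\theta_j(t)|\le1/8$ for all $j$ and all $t\le T$. Moreover, $s_l(t)\ge10^{-3}$ for all $l\in[K-1]$ and $t_K\le t\le T$.*

*Proof.* Let $T'$ be the first time at which some $|\theta_j|$ exceeds $1/8$, and let $T'=T$ if there is none. Every step up to and including step $T'$ starts from a state with $\max_j|\theta_j|\le1/8$. Steps 1–5 below concern this part of the run. Step 6 shows that it is the whole run.

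*Step 1: a priori bounds.* Let $r_k$ be the number of firings of $C_k$ so far. Let $u_j$ be the number of firings of $A_j$ minus that of $B_j$. Then

$$\mathbf V_t=\sum_kr_k\mathbf e_k+\sum_ju_j(\mathbf f_j-\delta\mathbf q_j)+\mathbf v_t .$$

With $\tau=t/T$ and $\phi_j=\langle\mathbf V_t,\mathbf q_j\rangle$, we have

$$M_{A_j}=u_j-\delta\phi_j+\frac{\delta\tau}2,\qquad M_{B_j}=-u_j+\delta\phi_j+\theta_j+\frac\tau2,\qquad M_{D_l}=-\frac K8s_l.\tag{A.3}$$

The entries of $\mathbf q_j$ lie in $\{-1,0,1\}$. As long as all $|u_j|\le1$ and all $r_k\le2$, it follows that

$$M_{C_k}=r_k-\frac t{t_k}\pm2K\delta,\qquad\phi_j=\sum_k(\pi_{jk}-\pi_{j,k-1})r_k\pm4K^2\delta,\qquad|\phi_j|\le3K.\tag{A.4}$$

Since $t/t_k\le4/3$ and $|\theta_j|\le1/8$, these formulas have three consequences.

- If $r_k=2$, then $C_k$ is blocked.
- If $u_j=1$, then $A_j$ is blocked and $B_j$ is enabled.
- If $u_j=-1$, then $A_j$ is enabled and $B_j$ is blocked.

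By induction, $u_j\in\{-1,0,1\}$ and $r_k\in\{0,1,2\}$ up to time $T'$.

*Step 2: the timers switch the pumps.* By (A.4), $C_k$ is enabled if $r_k=0$ and $t\ge4KE$. If $r_k=1$, it is blocked for $t\le t_k-4KE$ and enabled for $t\ge t_k+4KE$. By (R1), every stretch of more than $64KE$ steps contains a draw of $C_k$. Hence $r_k=1$ for $W\le t\le t_k-W$, and $r_k=2$ for $t\ge t_k+W$.

Call a time $t$ *settled in phase $k$* if $t_k+W\le t\le t_{k+1}-W$. At such a time, $r_{k'}=2$ for $k'\le k$ and $r_{k'}=1$ for $k'>k$. The sum in (A.4) telescopes and gives $\phi_j=\pi_{jk}\pm4K^2\delta$. We also have $100K^2\delta\le\tau\le1$. So (A.3) shows that, at a time settled in phase $k$,

$$u_j=0\ \Longrightarrow\ A_j\text{ is enabled if }\pi_{jk}=1,\text{ and blocked if }\pi_{jk}=0.\tag{A.5}$$

*Step 3: the stores stay almost empty in phase 0.* Only $B_j$ and $D_l$ change $\mathbf v$. Call a firing of one of them *tame* if its increment $\mathbf a'$ of $\mathbf v$ satisfies $\langle\mathbf v_t,\mathbf a'\rangle\le\delta^2$. Every firing of $D_l$ is tame, because $D_l$ is not blocked when it fires. A firing of $B_j$ with $t\ge W$ and $u_j\le0$ is also tame, because

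$$\delta^2\ge M_{B_j}\ge\theta_j-3K\delta+50K^2\delta\ge\theta_j .$$

By (A.5), $u_j$ cannot rise to 1 during the settled part of phase 0. Each $B_j$ therefore fires from $u_j=1$ at most once in that part. In total, phase 0 contains at most $2W+2+2K\le3W$ firings that are not tame.

By (A.2), each of those increases $\|\mathbf v\|_2$ by at most $K/\sqrt{\varepsilon T}$. A tame firing increases $\|\mathbf v\|_2^2$ by at most $2\delta^2+K^2/(\varepsilon T)$. For nonnegative numbers we have $(x+\sqrt y)^2+y'\le(x+\sqrt{y+y'})^2$, so induction gives

$$\|\mathbf v_t\|_2\le\frac{3WK}{\sqrt{\varepsilon T}}+\sqrt{2\delta^2T+K^2/\varepsilon}\qquad(t\le t_1).$$

Divide by $\sqrt{m_l}\ge\sqrt{\varepsilon T}$ and use $T\ge\varepsilon^{-4}$. This yields

$$s_l(t)=O(K^3\varepsilon)\qquad(t\le t_1).\tag{A.6}$$

*Step 4: the output of a pump.* At a settled time in a phase $k\ge1$ we have $\tau\ge3/4$, so $B_j$ is blocked when $u_j=0$. Thus a drawn $B_j$ fires exactly when $u_j=1$.

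If $\pi_{jk}=0$, then by (A.5) $B_j$ fires at most once in the settled part of the phase. If $\pi_{jk}=1$, a drawn $A_j$ fires exactly when $u_j\le0$. Starting from $u_j\in\{0,1\}$, every draw of $A_j$ then leaves $u_j=1$, and every draw of $B_j$ leaves $u_j=0$. The state $u_j=-1$ is left for good at the first draw of $A_j$. So in a stretch $I$ of steps starting at settled times, $B_j$ fires $Q_j(I)\pm1$ times.

Each phase has $O(W)$ unsettled times. Let $L_k(t)$ be the length of $P_k\cap(0,t]$. By (R2), the number of firings of $B_j$ at steps in $(t_1,t]$ is

$$\lambda\sum_{k=1}^K\pi_{jk}L_k(t)+O(KW).\tag{A.7}$$

*Step 5: the level of a store.* Let $N_l(t)$ count the firings of $D_l$ at steps in $(t_1,t]$, and put $G_l=L_l-L_{l+1}$. A firing of $B_j$ changes $s_l$ by $(\xi_{jl}-\xi_{j,l+1})/m_l$. A firing of $D_l$ changes it by $-K/(8m_l)$. We sum (A.7) over $j$ and use (A.1), (A.6) and $K^2W/m_l\le100K^4\varepsilon$. For all $t\le T'$ this gives

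$$s_l(t)=\frac K{m_l}\Big(\lambda G_l(t)-\frac{N_l(t)}8\Big)\pm\zeta,\qquad\zeta=CK^4\varepsilon,\tag{A.8}$$

where $C\ge1$ is an absolute constant. Note that $\zeta\ge K(E+2)/m_l$. Also, by (A.3), $D_l$ is enabled if $s_l>\zeta$ and blocked if $s_l<-\zeta$.

We compare $s_l$ with

$$\bar s_l(t)=\frac K{m_l}\Big(\lambda G_l(t)-\frac p8(t-t_l)_+\Big).$$

During phase $l$ we have $G_l(t)=t-t_l$. Afterwards $G_l(t)\ge\frac34m_l-\frac3{16}m_l\ge\frac9{16}(t-t_l)$. Since $\lambda\ge p/2$ and $Kp=1/64$,

$$\bar s_l(t)\ge\frac{t-t_l}{512\,m_l}\qquad(t_l\le t\le T).\tag{A.9}$$

For $t\le t_l$ we have $G_l(t)=\bar s_l(t)=0$. By (A.8), $D_l$ is then blocked as soon as $KN_l/(8m_l)>2\zeta$. Hence $KN_l(t)/(8m_l)\le3\zeta$ and $|s_l(t)|\le4\zeta$ for $t\le t_l$.

For $t>t_l$, (R1) allows at most $p(t-t_l)+E+1$ further firings of $D_l$. Hence $s_l(t)\ge\bar s_l(t)-5\zeta$. By (A.9), $D_l$ is therefore enabled at all times $t>t_l+3072\,\zeta m_l$. A second use of (R1) gives

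$$N_l(t)\ge p(t-t_l)-3072\,p\zeta m_l-E-2 .$$

Inserting this into (A.8) gives $s_l(t)\le\bar s_l(t)+8\zeta$. Altogether,

$$|s_l(t)-\bar s_l(t)|\le8\zeta\qquad(t\le T').\tag{A.10}$$

*Step 6: the feedback telescopes.* All stores follow one profile, each on its own time scale. Namely, $\bar s_l(t)=Y((T-t)/m_l)$, where

$$Y(x)=K\int_x^\infty\Big(\lambda\,\mathbb I_{[1/4,1]}-\lambda\,\mathbb I_{[1/16,1/4]}-\frac p8\,\mathbb I_{[0,1]}\Big)(x')\,dx'\qquad(x\geq0).$$

The total variation of $Y$ and $\sup|Y|$ are both at most $K(\lambda+p/8)\le9/512$. The arguments $(T-t)/m_l$ are nondecreasing in $l$. Summation by parts and (A.10) give, for $t\le T'$,

$$|\theta_j(t)|\le|\bar s_1(t)|+\sum_{l=2}^{K-1}|\bar s_l(t)-\bar s_{l-1}(t)|+|\bar s_{K-1}(t)|+16K\zeta\le\frac{27}{512}+16K\zeta<\frac18 .$$

This includes $t=T'$. So no $|\theta_j|$ ever exceeds $1/8$, and $T'=T$.

Finally, if $t\ge t_K$ and $l\le K-1$, then $t-t_l\ge\frac34m_l$. By (A.9) and (A.10), $s_l(t)\ge3/2048-8\zeta\ge10^{-3}$. ∎

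**From runs to SGD.** Give each type $i$, including the filler, an example with loss $(y_i-\langle\mathbf w,x_i\rangle)_+$, where the projection of $x_i$ onto $\mathbb R^{4K}$ is $\mathbf a_i/2$. We say that a step of SGD fires if it uses the sloped branch of the hinge. Multiplying (1) by $\sigma t$ and summing gives

$$\sigma t\,\mathbf w_{t+1}=\sum_{s\le t:\ \text{step }s\text{ fires}}x_{i_s}.\tag{A.11}$$

Let $\mathbf V_t$ be the corresponding sum of the $\mathbf a_{i_s}$.

**Lemma A.3.** *Suppose that the draws are regular and that*

$$4\sigma t\big(\langle\mathbf w_{t+1},x_i\rangle-y_i\big)=M_i(t)\pm\delta^2\qquad\text{for all }t\in[T],\ i\in\mathcal I.\tag{A.12}$$

*Let $S_0$ consist of one example of each type in $\mathcal I$ and $58K$ fillers. Then every $4^{-K}T$-tail average satisfies $F_{S_0}(\bar{\mathbf w})-\min F_{S_0}\ge K/(4\cdot10^6\sigma T)$.*

*Proof.* By (A.12) and $M_i(0)=0$, the sequence $(\mathbf V_t)$ is a run. So Lemma A.2 applies. Write $\bar{\mathbf w}=\sum_{t\ge t_K}\alpha_t\mathbf w_{t+1}$, and put $\mu=\sum_t\alpha_t/(4\sigma t)\ge1/(4\sigma T)$. Let $\mathbf w^\circ$ be $\bar{\mathbf w}$ with its $\mathbf g_l$-coordinates set to zero. By (A.11),

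$$\langle\bar{\mathbf w}-\mathbf w^\circ,x_i\rangle=\sum_t\frac{\alpha_t}{4\sigma t}\langle\mathbf v_t,\mathbf a_i\rangle .$$

We compare the objective at the two points term by term.

- By (A.12), the loss of $D_l$ is at least $\mu(K/8000-\delta^2)$ at $\bar{\mathbf w}$ and at most $\mu\delta^2$ at $\mathbf w^\circ$.
- The losses of $B_j$ differ by at most $\mu/8$, since $|\theta_j|\le1/8$.
- All other losses agree, and the regularizer is no larger at $\mathbf w^\circ$.

For large $K$ we conclude that

$$F_{S_0}(\bar{\mathbf w})-F_{S_0}(\mathbf w^\circ)\ge\frac\mu{64K}\Big((K-1)\Big(\frac K{8000}-2\delta^2\Big)-\frac K4\Big)\ge\frac{\mu K}{10^6}.\qquad∎$$

*Proof of Theorem 1.* Take $x_i=\mathbf a_i/2$ and $y_i=b_i/(4\sigma T)$ for all types, and let $S=S_0$. By (A.2), $\|x_i\|_2\le1$. By (A.11), relation (A.12) holds with no error. Lemmas A.1 and A.3 complete the proof. ∎

### A.2 Proof of Theorem 2

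All margins must now equal 1. We produce the thresholds $b_i$ with one extra coordinate, which the fillers keep close to a prescribed value.

The hypothesis implies $T\ge512^K$. Let $\mathbf h$ be a unit vector orthogonal to $\mathbb R^{4K}$. For every type, including the filler, put

$$x_i=\frac{\mathbf a_i}2+\sqrt{2\sigma}\,\omega_i\mathbf h,\qquad\omega_i=1-\frac{b_i}{4\sigma T},\qquad y_i=1 .$$

Since $\sigma T\ge1$, (A.2) gives $\omega_i\in[2/3,9/8]$ and $\|x_i\|_2^2\le1/2+3\sigma\le1$. The data are separated by $\mathbf h$. Replacing any $(x_i,1)$ by $(-x_i,-1)$ leaves its loss unchanged, so both labels can be made to occur.

Define

$$Z_t=2\sum_{s\le t:\ \text{step }s\text{ fires}}\omega_{i_s}-t .$$

By (A.11), $\sigma t\langle\mathbf w_{t+1},x_i\rangle=\frac14\langle\mathbf V_t,\mathbf a_i\rangle+\sigma\omega_i(Z_t+t)$. Therefore

$$4\sigma t\big(\langle\mathbf w_{t+1},x_i\rangle-1\big)=M_i(t)+4\sigma\omega_iZ_t.\tag{A.13}$$

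For the filler, $M_*=0$ and $\omega_*=1$. A draw of the filler thus changes $Z$ by $-1$ when $Z>0$, and by $+1$ when $Z<0$. Every step changes $Z$ by an amount in $[-1,5/4]$.

Suppose that the draws are regular, and let $\Delta=128\log T$. If $Z_t>0$, let $t'<t$ be the last time with $Z_{t'}\le0$. Then $Z_{t'+1}\le5/4$, and the steps $t'+2,\dots,t$ all start from a positive value of $Z$. If there are at least $\Delta$ such steps, (R3) shows that their total change is negative. Otherwise it is at most $5\Delta/4$. In both cases $Z_t\le2\Delta$. The same argument with the signs reversed gives $Z_t\ge-2\Delta$.

It follows that

$$|4\sigma\omega_iZ_t|\le1152\,\sigma\log T\le1152\cdot512^{-K}\le256^{-K}=\delta^2 .$$

So (A.13) implies (A.12), and Lemmas A.1 and A.3 give (3). For $\sigma=T^{-a}$ and large $T$, take $K=\lfloor\frac a2\log_{512}T\rfloor$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

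*Proof of Theorem 3.* Let $\rho$ be uniform on the dataset $S_0$ of Section A.1 or A.2. Then $F=F_{S_0}$. Let $\hat p_i$ be the frequency of type $i$ in $S\sim\rho^n$. By Hoeffding's inequality, $\hat p_i=p\pm\delta/8$ for all $i\in\mathcal I$, except with probability at most

$$12Ke^{-n\delta^2/32}\le12Ke^{-n^{1/9}/32}\le1/n .$$

Given such an $S$, the types drawn by SGD are i.i.d. with probabilities $\hat p_i$. By Lemma A.1 they are regular with probability at least $1-1/T$. We verified (A.12) for every regular sequence of draws, so Lemma A.3 gives the claim. ∎

*Proof of Corollary 4.* Take $K=\lfloor\frac a2\log_{512}n\rfloor$. Since $n\le T\le n^2$, the hypotheses of Theorems 2 and 3 hold for large $n$. The worst-case expected excess risk is therefore $\Omega(a\log n/(k\sigma n))$. This proves necessity.

For sufficiency we use Theorem 1 of Sridharan, Shalev-Shwartz, and Srebro (2008). It applies to convex 1-Lipschitz losses of a scalar linear prediction with $\|x\|_2\le1$. For every $\beta>0$, it gives with probability at least $1-e^{-\beta}$, simultaneously for all $\mathbf w$,

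$$F(\mathbf w)-F(\mathbf w^*)\le2\big(F_S(\mathbf w)-\min F_S\big)+O\Big(\frac{1+\beta}{\sigma n}\Big).$$

Integrate this tail bound and apply (2) with $m=1$. The expected excess risk is then $O\big(\frac{\log T}{\sigma T}+\frac1{\sigma n}\big)$, which is $O(1/(\sigma n))$ when $k=\Omega(\log n)$. ∎

### A.4 Proof of Proposition 5

Let $\kappa=|J_+||J_-|/c$, so that $\kappa/|J_+|+\kappa/|J_-|=1$ and $\sigma'=\kappa\sigma$. Let $\Phi(w)$ have columns $\kappa w/|J_+|$ on $J_+$ and $-\kappa w/|J_-|$ on $J_-$.

At $\Phi(w)$, every difference of columns in (4) equals $w$. The loss is therefore $(1-\langle w,x\rangle)_+$. Moreover, $\|\Phi(w)\|_F^2=\kappa\|w\|_2^2$, so the regularizers agree. If the binary SVM uses the subgradient $g\in\{0,-x\}$ at $w$, then the subgradient of (4) used at $\Phi(w)$ is $\Phi(g)/\kappa$. The update (1) thus sends $\Phi(w)$ to

$$\Phi(w)-\frac1{\sigma t}\Big(\frac{\Phi(g)}\kappa+\sigma\Phi(w)\Big)=\Phi\Big(w-\frac1{\sigma't}(g+\sigma'w)\Big).$$

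Induction from $\Phi(0)=0$ finishes the proof. ∎
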